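# Lipschitz Regularized Least Squares: What Tuning the Constant Can and Cannot Achieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares under a Lipschitz constraint is a basic model of regularized learning. In dimension $d\ge3$ and with a fixed constant, its worst-case risk has order $n^{-1/d}$, far above the minimax rate $n^{-2/(d+2)}$. We ask whether tuning the constant can close this gap.

We prove that tuning narrows the gap but does not close it. For uniform covariates, fitting a 1-Lipschitz target with a constant that grows as a small power of $n$ improves the exponent of the risk, although it only enlarges the class. On the other hand, even a constant chosen by an oracle leaves an error of order at least $n^{-4/(3d)}$ for uniform covariates, which is suboptimal for $d\ge5$. For a suitable covariate distribution the error is of order at least $n^{-4/(3d+2)}$, which is suboptimal for every $d\ge3$.

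## 1 Introduction

Controlling the Lipschitz constant is a standard way to regularize a predictor. It underlies learning methods in metric spaces [6, 12] and spectral normalization in neural networks [14]. ReLU networks whose spectral norms have product at most $L$ are dense in the $L$-Lipschitz functions [7, 15]. Thus, least squares over the Lipschitz ball also describes such networks when their size is unrestricted and they are trained to optimality.

For large function classes, the general risk bound for least squares falls short of the minimax rate, and Birgé and Massart [4] showed that the gap can be real. Where a given class lies between the two rates is a question emphasized in [11]. Least squares is optimal for several set-structured classes [8], and suboptimal for convex regression and for support functions in high dimension [9, 11]. For convex classes, any failure is due to bias [10].

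Recently, the Lipschitz class has been treated for a *fixed* constant. The work [17] determines the worst-case risk of least squares and finds that it is minimax only for $d=1$. The work [18] obtains the sup-norm rate $n^{-1/(2d)}$ for $d\ge3$ under a small fixed margin between the true and the fitted constants.

Still, the constant is a regularization parameter, and it is normally selected by validation or through a penalty. This leaves two questions. Can any tuning improve on $n^{-1/d}$? Can it reach the minimax rate? The usual uniform convergence bound, $Ln^{-1/d}$, suggests that increasing $L$ can only do harm. As far as we know, neither question has been answered.

We answer the first question positively. For uniform covariates and a small $\beta>0$, the choice $L=n^\beta$ has worst-case risk $O(n^{-1/d-\gamma})$ with $\gamma>0$. We answer the second negatively, for every $d\ge3$ in the distribution-free setting and for every $d\ge5$ with uniform covariates.

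The intuition is as follows. The fit spends its slope on matching noise between neighboring points, which lowers the training loss by about $Ln^{-1/d}$. Following the target takes a fraction $1/L$ of that slope, so it appears to cost $n^{-1/d}$ whatever $L$ is. We show that for uniform covariates this first-order cost cancels, while a second-order cost remains.

Section 2 defines the problem and Section 3 develops the tools. Section 4 proves the upper bound, and Section 5 proves the lower bounds.

## 2 Lipschitz Regularized Regression

Let $\Omega=[0,1]^d$ with $d\ge3$, and let $\mathcal L_L$ be the class of functions on $\Omega$ with Euclidean Lipschitz constant at most $L$. We observe
$$Y_i=f_*(X_i)+\xi_i,\qquad i=1,\dots,n,$$
where $f_*\in\mathcal L_1$, the $X_i$ are i.i.d. in $\Omega$, and the $\xi_i$ are i.i.d. standard Gaussian and independent of the $X_i$. The law of $X_i$ is called the *design*.

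We identify a function with its vector of sample values. We write $\langle a,b\rangle=\sum_i a_ib_i$, $\langle a,b\rangle_n=\langle a,b\rangle/n$ and $\|a\|_n^2=\langle a,a\rangle_n$.

**Definition 1.** The *fit with constant* $L\ge0$ is a minimizer $\hat f_L$ of $\|Y-f\|_n^2$ over $\mathcal L_L$. The *oracle error* is $\inf_{L\ge0}\|\hat f_L-f_*\|_n^2$.

The sample values of $\hat f_L$ are the projection of $Y$ on the polyhedron $\{f:f_i-f_j\le L|X_i-X_j|\}$, so they are unique. A lower bound on the oracle error applies to every data-dependent choice of $L$. In particular, it applies to every penalty that is a nondecreasing function of the Lipschitz constant.

We define the oracle error on the sample because, for very large $L$, the criterion says almost nothing about other points. Any Lipschitz interpolant is then a minimizer, and interpolation by itself is compatible with optimal rates [3]. We also give out-of-sample bounds for $L\le n^{1/d}$.

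The benchmark is $n^{-2/(d+2)}$. This is the minimax rate for the uniform design [16], and a histogram attains it in $\|\cdot\|_n^2$ for every design. For $d\le2$, the choice $L=1$ already attains it up to a logarithm, by the classical entropy bounds [4].

Throughout, $n$ is large and
$$\rho=n^{-1/d}.$$
The symbol $\lesssim$ hides constants depending only on $d$ and, in Section 4, on $\beta$. The symbol $\lessapprox$ also hides powers of $\log n$. An event is *overwhelming* if its complement has probability $O(n^{-C})$ for every $C$. We discard such complements from expectations without comment, since the integrands concerned are bounded by polynomials in $n$ and $|\xi|$.

## 3 The Structure of the Fit

In this section $h$ is a smooth 1-Lipschitz signal, where $C^2$ suffices, and $f$ is the fit to $Y=h+\xi$. We write $g=f-h$ for the error and $e=\xi-g$ for the residual. Adding a constant to $h$ changes neither, so we assume $|h|\le\sqrt d$.

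### 3.1 The dual flow

Put $c_{ij}=L|X_i-X_j|-h(X_i)+h(X_j)$. For a *flow* $q=(q_{ij})\ge0$, put $(\operatorname{div}q)_i=\sum_j(q_{ij}-q_{ji})$. Lagrange duality gives
$$U(X,\xi):=\max_{g_i-g_j\le c_{ij}}\Big\{\langle\xi,g\rangle-\tfrac12|g|^2\Big\}=\min_{q\ge0}\Big\{\tfrac12|\xi-\operatorname{div}q|^2+\sum_{i,j}q_{ij}c_{ij}\Big\},\tag{1}$$
and the maximizer is the error $g$. We write $\nabla_i$ for the gradient in $X_i$.

**Lemma 1.**

(a) *A feasible $f$ is the fit if and only if $Y-f=\operatorname{div}q$ for a flow supported on pairs with $f_i-f_j=L|X_i-X_j|$. The flow can be chosen so that no index both sends and receives. Then $\sum_j(q_{ij}+q_{ji})=|e_i|$.*

(b) *The map $\xi\mapsto g=\nabla_\xi U$ is continuous and piecewise affine. Its Jacobian $P$ is an orthogonal projection with $0\le P_{ij}\le P_{ii}$. If $Y'\ge Y$ and $\sum_i(Y_i'-Y_i)\le\eta$, then*
$$0\le f_k(Y')-f_k(Y)\le f_k(Y+\eta\mathbf 1_k)-f_k(Y).\tag{2}$$

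(c) *For fixed $\xi$, $U$ is Lipschitz in $X$. If $X_i$ differs from the other points and $\nabla_iU$ exists, then $\nabla_iU=\sum_{k,l}q_{kl}\nabla_ic_{kl}$. In particular, $|\nabla_iU|\le(L+1)|e_i|$.*

(d) *For fixed $\xi$, $g_n$ is an $(L+2)$-Lipschitz function of $X_n$.*

*Proof.* The first claim in (a) states the optimality conditions. For the second, take an optimal flow of least total mass. Since $c$ satisfies the triangle inequality, flow passing through an index could be sent directly, which would reduce the mass.

Projection on a polyhedron is piecewise affine, and on each piece its Jacobian projects on the direction space of a face. Here that space consists of the vectors that are constant on the blocks of a partition. So $P$ averages over blocks, and $0\le P_{ij}\le P_{ii}$. Hence $f_k$ does not decrease when a response is raised, or when some amount is transferred from another response to the $k$-th. This proves (b).

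For (c), freeze $q$ in (1). This gives a majorant of $U$ that touches it at $X$. Moreover, $|e|\le|Y|$ bounds the mass of $q$ uniformly in $X$.

For (d), first move $X_n$ from $x$ to $x'$ with $Y$ fixed. Use primes for the new solution, and put $w=f'-f$ and $D=L|x-x'|$. Suppose that $w_n>D$, and let
$$S=\{n\}\cup\{j<n:w_j\ge w_n-D\}.$$
If $q_{ji}>0$ with $j\in S$ and $i\notin S$, then tightness for $f$ and feasibility of $f'$ give $w_i\ge w_j-D\mathbf 1\{j=n\}\ge w_n-D$, a contradiction. So $q$ does not leave $S$, and in the same way $q'$ does not enter $S$. Hence $\sum_Se_j\le0\le\sum_Se'_j$. This is impossible, because $e'-e=-w<0$ on $S$.

By symmetry, $|w_n|\le D$. The changes in $Y_n$ and in $h(X_n)$ each contribute at most a further $|x-x'|$. ∎

The next bounds use dyadic chaining, as in [5], and Stein's formula for degrees of freedom, as in [13]. Let $\Pi_s$ average a sample vector over the dyadic cubes of side $s$.

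**Lemma 2.** *For every design, $\mathbb E\operatorname{tr}P\lesssim n(L+1)\rho$. If $L\ge2$, then $\mathbb E\sum q_{ij}|X_i-X_j|\lesssim n\rho$. If in addition the design is uniform, then $\max_i|g_i|\lessapprox\sqrt{L\rho}$ on an overwhelming event.*

*Proof.* Let $\bar\xi$ be the sample mean. Write $\xi-\bar\xi=\sum_s\xi^{(s)}$ over dyadic $s\in[\rho,1]$, where $\xi^{(s)}=(\Pi_{s/2}-\Pi_s)\xi$, except that $\xi^{(s)}=\xi-\Pi_s\xi$ at the smallest scale.

Suppose that $|\psi_i-\psi_j|\le|X_i-X_j|(w_i+w_j)$ with $w\ge0$. Then $|\psi-\Pi_s\psi|\le\sqrt d\,s(w+\Pi_sw)$ coordinatewise. Since $\Pi_s\xi^{(s)}=0$,
$$\langle\xi-\bar\xi,\psi\rangle_n\lesssim\min\Big\{Z\|w\|_n,\ \frac{Z_\infty}n\sum_iw_i\Big\},\tag{3}$$
where $Z=\sum_ss\|\xi^{(s)}\|_n$ and $Z_\infty=\sum_ss\|\xi^{(s)}\|_\infty$. Counting dimensions gives $\mathbb EZ\lesssim\sum_ss(\rho/s)^{d/2}\lesssim\rho$.

The residuals sum to zero, so $g$ has mean $\bar\xi$. Gaussian integration by parts and (3) give
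$$\mathbb E\operatorname{tr}P=\mathbb E\langle\xi,g\rangle\lesssim1+n(L+1)\rho.$$
The second claim follows from $(L-1)\sum q_{ij}|X_i-X_j|\le\langle e,g\rangle\le\langle\xi,g\rangle$.

For the uniform design, it is overwhelming that all dyadic cubes of side $s\ge\rho\log n$ contain at least $ns^d/2$ points. Gaussian tails then give $Z_\infty\lessapprox\rho$ and $|\bar\xi|\lessapprox n^{-1/2}$ on an overwhelming event.

Let $\tilde g=g-\bar\xi$ and $\psi=\tilde g^{p+1}$, with $p$ even. Since $g_i\ge g_j$ whenever $q_{ij}>0$, we have $\langle e,\psi\rangle\ge0$. Therefore (3) gives
$$\sum_i\tilde g_i^{p+2}\le\langle\xi-\bar\xi,\psi\rangle\lesssim pLZ_\infty\sum_i\tilde g_i^p.$$
By Hölder's inequality, $\max_i\tilde g_i^2\lesssim n^{2/(p+2)}pLZ_\infty$. Take $p\asymp\log n$. ∎

### 3.2 The displacement method

We now bound the response of the fit to an oscillating perturbation of the signal. To first order, such a perturbation changes the law of the data in the same way as moving each covariate in proportion to its noise. The cost of that move can be bounded through (1). Deformations of a random environment are used in a similar spirit in [2].

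**Lemma 3.** *Let $k\ge1$, and let $v$ be a $C^2$ vector field tangent to the faces of $\Omega$, with $|D^jv|\lesssim k^{j-1}$ for $j=0,1,2$. Suppose that the design has a constant density, at most $2$, on the support of $v$, and that $|\nabla^2h|\lesssim1/\rho$. Then $\mu=\operatorname{div}v$ satisfies*
$$\mathbb E\langle\mu,P\mu\rangle_n\lesssim(L+1)\Big(\frac1{\rho k^2}+\rho\Big).$$

*Proof.* Let $T_s$ be the flow map of $v$. Put $X_i^\epsilon=T_{\epsilon\xi_i}X_i$ and $a(\epsilon)=\mathbb EU(X^\epsilon,\xi)$. The Jacobian determinant of $T_s$ is $\exp\int_0^s\mu\circ T_t\,dt$. Changing variables shows that $a$ is twice differentiable, with
$$a''(0)=\mathbb E\Big[U\cdot\Big(\langle\xi,\mu\rangle^2+\sum_i\xi_i^2(v\cdot\nabla\mu)(X_i)\Big)\Big].$$
We integrate by parts in $\xi$, and then in $X_i$ using $\mu^2+v\cdot\nabla\mu=\operatorname{div}(\mu v)$. This gives
$$a''(0)=\mathbb E\langle\mu,P\mu\rangle+\mathbb E\sum_iP_{ii}(v\cdot\nabla\mu)(X_i)-\mathbb E\sum_i(\mu v)(X_i)\cdot\nabla_iU.\tag{4}$$
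By Lemmas 1(c) and 2, the last two terms are $O\big(n(L+1)(\rho+1/k)\big)$.

It remains to bound $a''(0)$ from above. We have $|T_sx-x|\lesssim|s|/k$ and $|T_sx+T_{-s}x-2x|\lesssim s^2/k$. For $z\ne0$ we also have
$$|z+w|\le|z|+\frac{z\cdot w}{|z|}+\frac{|w|^2}{2|z|}.$$
Let $\delta_i=\min_{j\ne i}|X_i-X_j|$. Use the optimal flow at $X$ as a competitor in (1) at $X^{\pm\epsilon}$. By Lemma 1(a),
$$\frac{a(\epsilon)+a(-\epsilon)-2a(0)}{\epsilon^2}\lesssim(L+1)\,\mathbb E\sum_{i:X_i\in\operatorname{supp}v}|e_i|\xi_i^2\Big(\frac1{k^2\delta_i}+\frac1{k^2\rho}+\frac1k\Big).$$
Now $\Pr(X_i\in\operatorname{supp}v,\ \delta_i\le s)\lesssim ns^d$. Since $d\ge3$, this gives $\mathbb E[\delta_i^{-2};X_i\in\operatorname{supp}v]\lesssim\rho^{-2}$. Also $\mathbb E|e|^2\lesssim n$. By the Cauchy–Schwarz inequality,
$$a''(0)\lesssim n(L+1)\Big(\frac1{\rho k^2}+\frac1k\Big).$$
The claim follows from (4) and $1/k\le1/(\rho k^2)+\rho$. ∎

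As a consequence, one observation has little influence on the local averages of the fit.

**Lemma 4.** *Let the design be uniform, $L\ge1$, $|\nabla^2h|\lesssim1/\rho$, and $\rho\le R\le1$. Then*
$$\mathbb E\sum_jP_{jn}\mathbf 1\{|X_j-X_n|\le R\}\lesssim LR^2/\rho.$$

*Proof.* For $k\in\mathbb Z_{\ge0}^d$, let $\mu_k$ be $\prod_l\cos(\pi k_lx_l)$ normalized in $L^2(\Omega)$. For $k\ne0$, Lemma 3 applies to $v=-\nabla\mu_k/(\pi^2|k|^2)$, with frequency $|k|$.

The Neumann heat kernel $\sum_ke^{-\pi^2|k|^2R^2}\mu_k(x)\mu_k(x')$ is a sum of reflected Gaussians. It is therefore nonnegative, and it is $\gtrsim R^{-d}$ when $|x-x'|\le R$. By exchangeability and $P_{ij}\ge0$, the expectation in the lemma is
$$\lesssim R^d\sum_ke^{-\pi^2|k|^2R^2}\,\mathbb E\langle\mu_k,P\mu_k\rangle_n\lesssim R^d+\frac{LR^2}\rho+L\rho\lesssim\frac{LR^2}\rho.$$
Here we used $\sum_{k\ne0}|k|^{-2}e^{-\pi^2|k|^2R^2}\lesssim R^{2-d}$, which holds for $d\ge3$. ∎

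## 4 A Growing Constant Improves the Rate

In this section the design is uniform and $L=n^\beta$, where $0<\beta\le1/(15d)$. This ensures that $L^3\rho\le1$ and $L^3n^{-2/(d+2)}\le\rho$. We fix
$$r=\rho^{1/2}L^{-1/4},\qquad\eta=L^{-1/4},\qquad J=L^{1/(4d^2)},\qquad K=L^{1/(32d^3)},\qquad R=K\rho.$$

Extend $f_*$ by reflection in the faces of $\Omega$, and convolve it with a smooth radial probability kernel of radius $r$. The result $h$ satisfies
$$|h-f_*|\le r,\qquad|\nabla h|\le1,\qquad|\nabla^2h|\lesssim1/r\le1/\rho,$$
and $\nabla h$ is tangent to the faces. Projection is nonexpansive, so replacing $f_*$ by $h$ changes the error in $\|\cdot\|_n$ by at most $2r$.

We compare the fits to the signals $th$, for $t\in\{0,1\}$, using the same covariates and the same noise. A superscript $t$ marks the corresponding objects, and $u=g^1-g^0$.

The fit to pure noise is controlled by its variance, as in [10]. Given $X$, the map $\xi\mapsto g^0$ is odd and 1-Lipschitz. By the Gaussian Poincaré inequality, its component along any unit vector has second moment at most 1. Hence $\mathbb E\|\Pi_sg^0\|_n^2\le s^{-d}/n$, while $\|g^0-\Pi_sg^0\|_n\lesssim Ls$. Taking $s\asymp n^{-1/(d+2)}$ gives
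$$\mathbb E\|g^0\|_n^2\lesssim L^2n^{-2/(d+2)}\le\rho/L.\tag{5}$$

To control $u$, let $s_{ij}^t=L|X_i-X_j|-f_i^t+f_j^t\ge0$ denote the slack. By Lemma 1(a), $\sum(q^0_{ij}s^1_{ij}+q^1_{ij}s^0_{ij})=\langle e^1-e^0,f^1-f^0\rangle$. Since $e^1-e^0=-u$ and $f^1-f^0=u+h$, this reads
$$|u|^2+\sum_{i,j}(q^0_{ij}s^1_{ij}+q^1_{ij}s^0_{ij})=\langle e^1-e^0,h\rangle.\tag{6}$$
By Lemma 2, the right side has expectation $O(n\rho)$. Our task is to improve this by a power of $L$. We do so by observing how both fits react to one additional observation. The idea of comparing two optimal states through local changes of the randomness is familiar from [1].

Write $(x,y)=(X_n,\xi_n)$, and let $\circ$ mark objects computed from the first $n-1$ observations. Define
$$F^t(x)=\min_{j<n}\big(f_j^{t\circ}+L|x-X_j|\big),\qquad b^t=F^t-th.$$
Then $b^t$ is an $(L+1)$-Lipschitz extension of $g^{t\circ}$.

On an overwhelming event, every point of $\Omega$ lies within $\rho\log n$ of the sample. On that event $\sup|b^t|\lessapprox\sqrt{L\rho}$ whenever the last bound of Lemma 2 holds. Moreover, integrating over Voronoi cells shows that every $(L+1)$-Lipschitz function $G$ satisfies
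$$\int_\Omega G^2\lessapprox\|G\|_n^2+L^2\rho^2.\tag{7}$$
By (5), (6) and (7), applied to $n-1$ observations, $\mathbb E\,b^t(x)^2\lessapprox\rho$.

We first show that the two fits have almost the same local shape.

**Lemma 5.** *Let $\operatorname{osc}(x)$ be the oscillation of $b^1-b^0$ on $\Omega\cap B(x,2R)$. Then $\mathbb E\int_\Omega\operatorname{osc}\lessapprox L\rho/K$.*

*Proof.* In Steps 1 and 2 we condition on $y\in[\eta,2\eta]$, an event of probability $\asymp\eta$, and write $\mathbb E'$ for the conditional expectation. Overwhelming events remain overwhelming. By Lemma 2 we may assume that $e_n^t\in[\eta/2,3\eta]$ for both values of $t$.

*Step 1: the new fitted value barely exceeds $F^t(x)$.* We drop the superscript $t$ and put $\Delta=f_n-F(x)$. The index $n$ only sends flow. By Lemma 1(a), $(f_k)_{k<n}$ is therefore the fit to the responses $Y_k+q_{nk}$. By (2),
$$0\le f_k-f_k^\circ\le\omega_k:=f_k^\circ(Y+3\eta\mathbf 1_k)-f_k^\circ(Y).\tag{8}$$
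A Gaussian change of measure and Lemma 2 give
$$\mathbb E\sum_k\omega_k=\int_0^{3\eta}\sum_k\mathbb E\big[P^\circ_{kk}e^{s\xi_k-s^2/2}\big]\,ds\lesssim\eta nL\rho,$$
because the contribution of $\xi_k>1/\eta$ is smaller than any power of $1/n$.

Put $\tau=\rho/J$ and $\ell=\rho J^{d-1}\log^2n$. The $\tau/2$-neighborhood in $\Omega$ of a segment of length $\ell$ has volume $\gtrsim(\log^2n)/n$. By a union bound over a net of endpoints, it is overwhelming that every segment of length $\ell$ in $\Omega$ passes within $\tau$ of some $X_k$ with $k<n$.

Let $j$ attain the minimum in $F(x)$. Then there are $z\in[x,X_j]$ and $k<n$ with $|z-x|\le\ell$ and $|X_k-z|\le\tau$. If the segment is shorter than $\ell$, we take $k=j$ and $z=X_j$. The Lipschitz constraints give
$$f_k\ge f_n-L|x-z|-L\tau,\qquad f_k^\circ\le F(x)-L|x-z|+L\tau.$$
Thus $\Delta\le2L\tau+\sum_k\omega_k\mathbf 1\{|X_k-x|\le2\ell\}$. The pair $(x,y)$ is independent of the first $n-1$ observations and $\eta=J^{-d^2}$, so
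$$\mathbb E'\Delta_+\lesssim L\tau+\ell^d\eta nL\rho\lessapprox L\rho/J.$$

*Step 2: one index nearly attains both minima.* When $e_i^0>0$, let
$$S_i=\min\{s_{ij}^1:j\ne i,\ s_{ij}^0=0\},$$
and otherwise let $S_i=0$. Then $\sum_ie_i^0S_i\le\sum q_{ij}^0s_{ij}^1$. By (6) and exchangeability, $\mathbb E[e_n^0S_n]\lesssim\rho$. Hence $\mathbb E'S_n\lesssim\rho/\eta^2\le L\rho/J$.

If $j$ attains $S_n$, the first inequality in (8) gives
$$f_j^{0\circ}+L|x-X_j|\le F^0(x)+\Delta^0,\qquad f_j^{1\circ}+L|x-X_j|\le F^1(x)+\Delta^1+S_n.$$
Define
$$m(x)=\min_{j<n}\Big(\frac{f_j^{0\circ}+f_j^{1\circ}}2+L|x-X_j|\Big),\qquad\sigma=m-\frac{F^0+F^1}2\ge0.$$
We have shown that $2\sigma(x)\le\Delta^0+\Delta^1+S_n$. Since $\sigma$ does not depend on $y$, we get $\mathbb E\int\sigma\lessapprox L\rho/J$.

*Step 3: from values to gradients.* Let $D(x)=\min_{j<n}|x-X_j|$, so that $\mathbb E\int1/D\lesssim1/\rho$. Each of $m,F^0,F^1$ is a minimum of cones. Along a coordinate line that misses the sample, its derivative is bounded by $L$, and its second derivative is at most $L/D$ as a measure. So the total variation of the derivative along the line is at most $2L+2\int L/D$.

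Splitting $[0,1]$ into intervals of equal length $a$ gives the elementary inequality
$$\int|\sigma'|\lesssim a^{-1}\int|\sigma|+a\operatorname{TV}(\sigma').$$
We apply it on coordinate lines with $a\asymp\rho/\sqrt J$, and obtain $\mathbb E\int|\nabla\sigma|\lessapprox L/\sqrt J$.

Almost everywhere, the gradients of $m,F^0,F^1$ all have length exactly $L$. The parallelogram law therefore gives
$$|\nabla(F^1-F^0)|^2=4L^2-4|\nabla m-\nabla\sigma|^2\le8L|\nabla\sigma|.$$
Hence $\mathbb E\int|\nabla(b^1-b^0)|^2\lessapprox L^2/\sqrt J$. This gradient is also bounded by $3L$.

Finally, apply Morrey's inequality with exponent $2d$ on the convex sets $\Omega\cap B(x,2R)$, followed by Jensen's inequality. We get
$$\mathbb E\int\operatorname{osc}\lesssim R\Big(\mathbb E\int|\nabla(b^1-b^0)|^{2d}\Big)^{1/(2d)}\lessapprox LRJ^{-1/(4d)}=L\rho/K.\qquad∎$$

Next, we express the right side of (6) through quantities attached to a single observation.

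**Lemma 6.** *Let $I^t=\mathbb E[g_n^t\,\nabla h(X_n)\cdot\nabla_nU^t]$. Then $\big|\mathbb E\langle e^t,h\rangle_n-I^t/L^2\big|\lessapprox\rho L^{-1/4}$.*

*Proof.* We drop the superscript and write $z=X_i-X_j$, $\nabla h_i=\nabla h(X_i)$ and $M=\max_i|g_i|$. By Lemma 1(c),
$$\sum_ig_i\nabla h_i\cdot\nabla_iU=\sum_{i,j}q_{ij}\Big[\frac{Lz}{|z|}\cdot(g_i\nabla h_i-g_j\nabla h_j)-t\big(g_i|\nabla h_i|^2-g_j|\nabla h_j|^2\big)\Big].$$
If $q_{ij}>0$, then $g_i-g_j=L|z|+O(|z|)$, and in particular $|z|\lesssim M/L$. Consequently,
$$g_i\nabla h_i-g_j\nabla h_j=L|z|\nabla h_i+O\big(|z|(1+M/r)\big),$$
$$z\cdot\nabla h_i=h_i-h_j+O\big(|z|M/(Lr)\big).$$
The term multiplied by $t$ is $O(|z|(L+M/r))$. So the bracket equals
$$L^2(h_i-h_j)+O\big(L|z|(1+M/r)\big).$$
Now use $\sum q_{ij}(h_i-h_j)=\langle e,h\rangle$, exchangeability, and Lemma 2, which gives $M/r\lessapprox L^{3/4}$. ∎

We can now prove the first main result.

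**Theorem 1.** *Let $d\ge3$, let the design be uniform, and let $L=n^\beta$ with $0<\beta\le1/(15d)$. Then*
$$\sup_{f_*\in\mathcal L_1}\mathbb E\|\hat f_L-f_*\|_n^2\le C_{d,\beta}\;n^{-\frac1d-\frac\beta{33d^3}}.$$
*The same bound holds for $\mathbb E\int_\Omega(\hat f_L-f_*)^2$, for every measurable choice of the minimizer.*

*Proof.* The main task is to show that
$$|I^1-I^0|\lessapprox L^2\rho/K.\tag{9}$$

Given the first $n-1$ observations, put $V^t(x,y)=U^t-U^{t\circ}$ and $\phi^t(x,y)=g_n^t$. Then $\partial_yV^t=\phi^t$ and $I^t=\mathbb E[\phi^t\nabla h\cdot\nabla_xV^t]$.

At $y=b^t(x)$ the new observation has zero residual, so the other fitted values do not change. At that point $\phi^t=y$ and $V^t=y^2/2$. Since $0\le\partial_y\phi^t\le1$, it follows that
$$\mathbb E|V^t(x,0)|\le\tfrac12\mathbb E\,b^t(x)^2\lessapprox\rho.\tag{10}$$

*Local averages.* For $j<n$, let $\lambda_j(x)$ be weights that sum to one and are proportional to $(1-|x-X_j|/R)_+$. On an overwhelming event depending only on the first $n-1$ observations, we have $|b^t|\le1$, and all balls centered in $\Omega$ with radius between $R/2$ and $2R$ contain $\asymp K^d$ sample points. We work on this event. There $\lambda_j\lesssim K^{-d}$ and $\sum_j|\nabla\lambda_j|\lesssim1/R$. Define
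$$A(x)=\sum_j\lambda_j(x)u_j^\circ,\qquad G^t(x,y)=\sum_j\lambda_j(x)(g_j^t-g_j^{t\circ}).$$
Since $\sum_j\nabla\lambda_j=0$, we have $|\nabla A|\lesssim\operatorname{osc}/R$. By Lemma 5,
$$|\nabla A|\lesssim L,\qquad\mathbb E|\nabla A|\lessapprox L/K^2.\tag{11}$$

The Gaussian tail $\Pr(y>|s|)$ is at most a constant times the Gaussian density at $s$. Hence, for $|a|\le1$ and any function $H$,
$$\mathbb E_y\Big|\int_a^yH(s)\,ds\Big|\lesssim\mathbb E_y|H(y)|.\tag{12}$$
The function $G^t$ vanishes at $y=b^t(x)$, and $\partial_yG^t=\sum_j\lambda_jP_{jn}^t\ge0$. So (12) and Lemma 4 give
$$\mathbb E|G^t|\lesssim\mathbb E\,\partial_yG^t\lesssim K^{-d}LR^2/\rho\le L\rho/K.\tag{13}$$

*The difference between the fits.* Write
$$\phi^1-\phi^0=A+\theta,\qquad V^1-V^0=yA+\Theta.$$
Then $\theta=(u_n-\sum_j\lambda_ju_j)+G^1-G^0$. The first term is at most $o_n$, where $o_i$ is the oscillation of $u$ over the sample points in $B(X_i,R)$.

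Let $\operatorname{osc}'$ be the function of Lemma 5 built from all $n$ observations. The lemma applies to it as well, since adding one observation changes only constants. We have $o_i\le\operatorname{osc}'$ on $\Omega\cap B(X_i,R)$, and each point lies in $O(nR^d)$ of these balls. By exchangeability,
$$\mathbb Eo_n=\frac1n\mathbb E\sum_io_i\lesssim\mathbb E\int\operatorname{osc}'\lessapprox L\rho/K.$$
Also $\Theta=V^1(x,0)-V^0(x,0)+\int_0^y\theta(x,s)\,ds$. With (10), (12) and (13), we conclude that
$$\mathbb E|\theta|+\mathbb E|\Theta|\lessapprox L\rho/K.\tag{14}$$

*Averaging over the noise.* Put $\Gamma^0(x)=\mathbb E_y[y\phi^0]$ and $\Gamma^1(x)=\mathbb E_yV^1$. The Lipschitz constraint gives, for all $y$,
$$\phi^t=\sum_j\lambda_jg_j^{t\circ}+G^t+O(LR).$$
The first term does not depend on $y$, so it contributes nothing to $\Gamma^0$ or to $\Gamma^1=V^1(x,0)+\mathbb E_y\int_0^y\phi^1$. Using $\mathbb E_y[yG^0]=\mathbb E_y\partial_yG^0$ together with (10), (12) and (13), we get
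$$|\Gamma^0|+|\Gamma^1|\lesssim LR+N,\qquad\text{where }N\ge0\text{ and }\mathbb EN\lessapprox L\rho/K.\tag{15}$$

*Integration by parts.* We start from
$$I^1-I^0=\mathbb E\big[(A+\theta)\nabla h\cdot\nabla_xV^1\big]+\mathbb E\big[\phi^0\nabla h\cdot\nabla_x(yA+\Theta)\big].$$
All the functions to be differentiated are Lipschitz in $x$, and $\nabla h$ is tangent to the faces. Integration by parts in $x$ therefore gives
$$I^1-I^0=\mathbb E[\theta\,\nabla h\cdot\nabla_xV^1]-\mathbb E[\Theta\operatorname{div}(\phi^0\nabla h)]+\mathbb E[\Gamma^0\nabla h\cdot\nabla A]-\mathbb E[\Gamma^1\operatorname{div}(A\nabla h)].$$
By Lemmas 1(c), 1(d) and 2, on an overwhelming event,
$$|\nabla_xV^1|\lessapprox L,\qquad|\nabla_x\phi^0|\lesssim L,\qquad(|A|+|\phi^0|)\,|\nabla^2h|\lessapprox L^{3/4}.$$
By (14), the first two terms are $\lessapprox L^2\rho/K$ in absolute value. By (11) and (15), the last two are
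$$\lessapprox LR\,(L/K^2+L^{3/4})+L\,\mathbb EN\lessapprox L^2\rho/K,$$
where we used $K^2\le L^{1/4}$. This proves (9).

By (6), Lemma 6 and (9), we have $\mathbb E\|u\|_n^2\lessapprox\rho/K$. Adding (5) and the smoothing error $r^2$ gives
$$\mathbb E\|\hat f_L-f_*\|_n^2\lessapprox\rho/K.$$
By (7) and $L^2\rho^2\le\rho/L$, the same holds for the integrated error. Since $K=n^{\beta/(32d^3)}$, replacing 32 by 33 absorbs the logarithms. ∎

## 5 No Tuning Attains the Minimax Rate

We now bound the error from below along the entire regularization path. Part (a) of the next theorem shows that polynomial growth of $L$ is necessary for the improvement in Theorem 1. For bounded $\Lambda$ it gives the fixed-constant rate $n^{-1/d}$ (compare [17]).

**Theorem 2.** *For every $d\ge3$ there is $c>0$ such that the following hold for all large $n$.*

(a) *For the uniform design and $1\le\Lambda\le n^{1/(3d)}$,*
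$$\sup_{f_*\in\mathcal L_1}\mathbb E\inf_{L\le\Lambda}\|\hat f_L-f_*\|_n^2\ge c\,n^{-1/d}/\Lambda.$$

(b) *For the uniform design,*
$$\sup_{f_*\in\mathcal L_1}\mathbb E\inf_{L\ge0}\|\hat f_L-f_*\|_n^2\ge c\,n^{-4/(3d)}.$$

(c) *For some design on $\Omega$, depending on $n$,*
$$\sup_{f_*\in\mathcal L_1}\mathbb E\inf_{L\ge0}\|\hat f_L-f_*\|_n^2\ge c\,n^{-4/(3d+2)}.$$

The bound in (b) is polynomially larger than $n^{-2/(d+2)}$ for $d\ge5$, and the bound in (c) is so for $d\ge3$.

*Proof.* (a) We prove more: the lower bound holds with probability tending to one, for any design with a constant density in $[1,2]$ on $\{x_1\le1/3\}$.

Let $k=\lceil B\sqrt{\Lambda/\rho}\,\rceil$, where $B$ is a large constant. Let $v$ have first coordinate $k^{-1}\sin^4(3\pi kx_1)\mathbf 1\{x_1\le1/3\}$ and all other coordinates zero. Put $f_*=a\operatorname{div}v$, where $a=c_0/k$ and the absolute constant $c_0$ makes $2f_*$ a 1-Lipschitz function. With probability tending to one, $\|f_*\|_n^2\gtrsim a^2$, with a constant that does not depend on $B$.

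For $t\in[0,2]$, let $f_L^t$ be the fit to $tf_*+\xi$, and put
$$\Psi_L(t)=\max_{f\in\mathcal L_L}\Big\{\langle tf_*+\xi,f\rangle_n-\tfrac12\|f\|_n^2\Big\}.$$
This function is convex in $t$, with derivative $\langle f_*,f_L^t\rangle_n$. By symmetry of the noise, $\mathbb E\Psi_L'(0)=0$. For $L\le\Lambda$, Lemma 3 with $h=tf_*$ gives
$$\frac d{dt}\mathbb E\Psi_L'(t)=\mathbb E\langle f_*,Pf_*\rangle_n\lesssim a^2(B^{-2}+\Lambda\rho).$$
Therefore
$$\langle f_*,\hat f_L\rangle_n\le\Psi_L(2)-\Psi_L(1),\qquad\mathbb E[\Psi_L(2)-\Psi_L(1)]\lesssim a^2(B^{-2}+\Lambda\rho).\tag{16}$$

To make this uniform in $L$, clip the responses at $\pm\log n$. This changes nothing on an overwhelming event. The maximum defining $\Psi_L(t)$ can then be restricted to $|f|\le\log n$, so one observation changes it by $O(n^{-1}\log^2n)$. Rescaling $f$ about its value at the origin shows that $\Psi_L(t)$ is $O(\log n)$-Lipschitz in $L$.

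By McDiarmid's inequality and a union bound over a grid of mesh $1/n$, with probability tending to one,
$$\sup_{L\le\Lambda,\ t\in\{1,2\}}|\Psi_L(t)-\mathbb E\Psi_L(t)|\lessapprox n^{-1/2}.$$
This is $o(a^2)$, because $\rho/\Lambda\ge n^{-4/9}$. For large $B$, (16) now gives $\langle f_*,\hat f_L\rangle_n\le\frac12\|f_*\|_n^2$ for all $L\le\Lambda$. By the Cauchy–Schwarz inequality,
$$\|\hat f_L-f_*\|_n^2\ge\tfrac14\|f_*\|_n^2\gtrsim\rho/\Lambda.$$

(b) Take $\Lambda=\rho^{-1/3}$ and the target from (a). That argument gives an error $\gtrsim\rho^{4/3}$ for all $L\le\Lambda$.

For $L\ge\Lambda$, the vector $g_i'=\frac14\Lambda\min(\delta_i,\rho)\operatorname{sign}\xi_i$ is feasible in (1). Hence the error $g=\hat f_L-f_*$ satisfies
$$\|\xi\|_n\|g\|_n\ge\frac Un\ge\frac{\Lambda\rho W}4-\frac{\Lambda^2\rho^2}{32},\qquad W=\frac1n\sum_i|\xi_i|\min(\delta_i/\rho,1).$$
We have $\mathbb EW\gtrsim1$ and $\mathbb EW^2\le1$. By the Paley–Zygmund inequality, $W\gtrsim1$ with probability bounded away from zero. Also $\|\xi\|_n\le2$ with probability tending to one, and $\Lambda\rho\to0$. On these events $\|g\|_n^2\gtrsim\Lambda^2\rho^2=\rho^{4/3}$, simultaneously for all $L\ge\Lambda$.

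(c) Let $\Lambda=n^{(d-2)/(d(3d+2))}$ and $s=c_1(n\Lambda^2)^{-1/(d+2)}$, where $c_1$ is a small constant. Then
$$\rho/\Lambda\asymp\Lambda^2s^2\asymp n^{-4/(3d+2)}.$$
The design puts half of its mass uniformly on $\{x_1\le1/3\}$. It puts the other half uniformly on a grid of spacing $s$ in $\{x_1\ge2/3\}$. We take the target from (a), which vanishes on the grid, and the proof of (a) covers all $L\le\Lambda$.

Let $L\ge\Lambda$. On an overwhelming event, all responses are at most $\log n\le\Lambda/6$ in absolute value. The separate fits on the two regions obey the same bound, so they satisfy all constraints between the regions. Thus the fit on the grid is the fit to the grid data alone.

Let $\zeta_i$ be the average noise at the grid point $X_i$, and put $\zeta_i=0$ off the grid. Put $\nu=(ns^d)^{-1/2}$. With probability tending to one, each grid point has $\asymp ns^d$ observations, and the law of large numbers gives $\|\zeta\|_n\lesssim\nu$ and $\frac1n\sum_i|\zeta_i|\gtrsim\nu$.

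The vector $\frac12\Lambda s\operatorname{sign}\zeta$ is feasible in (1) for the grid data. The error $g$ is constant across the observations at each grid point, so
$$\|\zeta\|_n\|g\|_n\ge\frac{\Lambda s}{2n}\sum_i|\zeta_i|-\frac{\Lambda^2s^2}8.$$
Since $\Lambda s=c_1^{(d+2)/2}\nu$, a small $c_1$ gives $\|g\|_n\gtrsim\Lambda s$ for all $L\ge\Lambda$. ∎

**Remark.** Up to a factor $\log^2n$, part (b) also holds for the integrated error, for all $L\le n^{1/d}$ and all minimizers. Indeed, using a small multiple of $L$ in place of $\Lambda$ in $g'$ shows that, on the event of the proof, $\|g\|_n\gtrsim(L+\Lambda)\rho$ through this whole range. The indices with $|g_i|\ge\|g\|_n/2$ carry at least three quarters of $|g|^2$. Around each of them, the error stays above $|g_i|/2$ on a ball of radius $c\rho$. On an overwhelming event, no point lies in more than $\log^2n$ of these balls.

## 6 Conclusions

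We showed that, for uniform covariates, $n^{-1/d}$ is not the limit of Lipschitz regularized least squares. In every dimension $d\ge3$, a constant that exceeds the true one by a power of $n$ gives a better exponent. We also showed that some tuning attains the minimax exponent on all designs if and only if $d\le2$. For uniform covariates and $d\ge5$, the best exponent lies strictly between $1/d$ and $2/(d+2)$.

Our upper and lower exponents do not match, and the gain in Theorem 1 is small. We conjecture that for uniform covariates the best tuned risk is $n^{-\min\{2/(d+2),\,4/(3d)\}}$, up to logarithms. In particular, we leave open whether tuning attains the minimax exponent for the uniform design in dimensions three and four.
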